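\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[small]{caption}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}

\allowdisplaybreaks

\title{\bf When Does the Envy Cycle Elimination Algorithm\\ Need to Eliminate Cycles?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The \emph{envy cycle elimination (ECE)} algorithm finds an allocation that is envy-free up to one good (EF1) by means of two operations: it gives a good to an unenvied agent, and it moves bundles along envy cycles.
Celine and Suksompong recently showed that, for additive utilities, the goods and their recipients can be chosen so that the second operation is never used.
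We study whether this remains possible for the general monotone utilities that ECE was designed to handle.
For two agents, we prove that it is always possible, by a topological argument.
For every fixed number $n\ge 19$ of agents, we construct submodular instances with $m$ goods on which every execution eliminates $\Theta(m)$ cycles.
For large $n$, the obstacle affects all algorithms: there are submodular instances on which assigning the goods irrevocably, in any order, leads at some point to envy that survives the removal of $\Omega(n/\log n)$ goods.
Finally, for additive utilities, we characterize the Pareto optimal allocations that ECE can return.
They include all maximum Nash welfare allocations, and each of them can be reached without any cycle.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When indivisible goods are divided among agents, it may be unavoidable that one agent prefers the bundle of another.
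A basic theorem of fair division says that this envy can always be kept small.
For arbitrary monotone utilities, there is an allocation that is \emph{envy-free up to one good (EF1)}, meaning that any envy disappears once a suitable good is deleted from the envied bundle.
The standard proof is the \emph{envy cycle elimination (ECE)} algorithm of \citet{LiptonMaMo04}.
It hands out the goods one at a time, each to an agent whom nobody envies.
To make sure that such an agent exists, it rotates bundles whenever the envy relation contains a cycle.

These two operations are quite different in nature.
The first only adds to what the agents own, whereas the second takes entire bundles away from their owners.
An execution that never uses the second operation therefore yields more than an EF1 allocation.
It yields an order in which the goods can be handed over permanently, such that the outcome is EF1 no matter when the process is interrupted.

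Whether cycles appear depends on which good and which recipient are selected in each round.
\citet{CelineSu26} initiated a systematic study of rules for making these selections, which they called \emph{ECE heuristics}.
In order to bound the welfare of the best heuristic, they proved that for additive utilities, the round-robin algorithm played backwards is an execution of ECE in which no cycle ever arises.
Thus, for additive utilities, the step that gives ECE its name can be dispensed with.
However, the main strength of ECE lies beyond additive utilities, where round-robin does not even guarantee EF1.
Can a sufficiently good heuristic avoid cycles there as well?
If not, is this a shortcoming of ECE, or must every algorithm that stays fair while allocating goods one at a time take some goods back?

\subsection{Our results}
\label{subsec:results}

We consider $n\ge 2$ agents and $m \ge 1$ goods, and call an execution of ECE \emph{cycle-free} if no envy cycle occurs in it.
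The model is described in Section~\ref{sec:prelim}, and Table~\ref{tab:summary} gives an overview.

In Section~\ref{sec:two}, we prove that for two agents with arbitrary monotone utilities, a cycle-free execution always exists (Theorem~\ref{thm:two}).
The freedom to order the goods is essential for this.
Our proof obtains the order and the recipients all at once from Ky Fan's combinatorial lemma.
It does not provide a polynomial-time heuristic.

In Section~\ref{sec:many}, we show that the answer changes when there are more agents, already for submodular utilities.
For every $n\ge 19$ and all sufficiently large $m$, we give an explicit instance on which every execution passes a bundle from one agent to another at least $m/1000$ times (Theorem~\ref{thm:cycles}).
For fixed $n \ge 19$, the best heuristic therefore eliminates $\Theta(m)$ cycles in the worst case, just like the worst heuristic.

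We then drop the rules of ECE altogether.
Consider any algorithm that knows the instance, allocates one good per round in an order of its choice, may move goods between agents at will, and only has to maintain \emph{envy-freeness up to $k$ goods (EF$k$)}.
For $1\le k\le n/(10^5\ln n)$, we show that there is a submodular instance with at most $n^7$ goods on which such an algorithm must move the average good $\Omega(n/(k\log n))$ times (Theorem~\ref{thm:process}).
In particular, an algorithm that never moves a good cannot maintain EF$k$ for any $k=o(n/\log n)$ when $n$ is large, whereas ECE maintains EF1.

In Section~\ref{sec:additive}, we return to additive utilities and ask whether avoiding cycles is compatible with efficiency.
We show that a Pareto optimal allocation can be returned by ECE if and only if it is \emph{strongly EF1}, and that in this case a cycle-free execution returns it (Theorem~\ref{thm:additive}).
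It follows that the maximum Nash welfare rule, like round-robin, can be realized by an ECE heuristic that never creates a cycle.

\begin{table}[t]
\centering
\caption{Summary of results}
\begin{tabular}{|l|l|l|}
\hline
Utilities & Agents & Must goods be taken back in the worst case? \\ \hline\hline
Monotone & $n=2$ & No (Theorem~\ref{thm:two}) \\ \hline
Submodular & fixed $n\ge 19$ & Yes for ECE, with $\Theta(m)$ cycles (Theorem~\ref{thm:cycles}) \\ \hline
Submodular & $n/\ln n\ge 10^5k$ & Yes for any algorithm maintaining EF$k$ (Theorem~\ref{thm:process}) \\ \hline
Additive & any $n$ & No, even to maximize Nash welfare (Corollary~\ref{cor:mnw}) \\ \hline
\end{tabular}
\label{tab:summary}
\end{table}

\subsection{Further related work}
\label{subsec:related}

Apart from the work of \citet{CelineSu26}, the closest to ours is that of \citet{HePrPs19}, who counted the reassignments needed to maintain EF1 when utilities are additive and the order of the goods is \emph{imposed}.
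They showed that an algorithm with knowledge of the future needs no reassignments for two agents, but linearly many for three or more.
Fairness after every round has since been studied under the name of temporal fair division \citep{CooksonEbSh25,ElkindLaLa25}, and \citet{GoldbergRoTe26} considered the envy accumulated over a sequence of items.
Impossibility results for an imposed order do not carry over to our setting, since every additive instance can be handled without reassignments once the order may be chosen.
Our lower bounds have to defeat all $m!$ orders simultaneously.
Other recent papers on ECE concern its running time \citep{Suksompong26}, its behavior with strategic agents \citep{AmanatidisBiRe26}, and variants with maximin share guarantees \citep{FeigeFi26}.

Sperner's lemma and Kneser graphs have previously been used to study relaxations of envy-freeness under monotone utilities \citep{BiloCaFl22,KyropoulouSuVo20}.
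In those applications, the object sought is a single allocation; in ours, the simplex supplied by the topological lemma is an entire execution.
Labeling a pair of disjoint sets by its signed size is a device from the proof of Kneser's conjecture by \citet{Matousek04}.
Our proof of Theorem~\ref{thm:process} uses random signs in the manner of lower bounds in discrepancy theory, a subject that \citet{ManurangsiSu22} connected to fair division among groups.

\section{Preliminaries}
\label{sec:prelim}

An instance consists of a set $N=\{1,\dots,n\}$ of agents, a set $M$ of $m$ goods, and a utility function $u_i:2^M\to\mathbb{R}_{\ge0}$ with $u_i(\emptyset)=0$ for each agent~$i$.
Utilities are \emph{monotone} unless stated otherwise, so $u_i(S)\le u_i(T)$ for $S\subseteq T$.
The function $u_i$ is \emph{additive} if $u_i(S)=\sum_{g\in S}u_i(\{g\})$ for all $S$.
It is \emph{submodular} if $u_i(S\cup\{g\})-u_i(S)\ge u_i(T\cup\{g\})-u_i(T)$ whenever $S\subseteq T$ and $g\notin T$.

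A \emph{partial allocation} $\cA=(A_1,\dots,A_n)$ assigns pairwise disjoint bundles to the agents, and it is an \emph{allocation} if the bundles cover $M$.
Agent~$i$ \emph{envies} agent~$j$ if $u_i(A_j)>u_i(A_i)$.
These pairs are the edges of the \emph{envy graph}, and its directed cycles are \emph{envy cycles}.
A partial allocation is \emph{EF$k$} if for all $i,j\in N$, there is a set $G\subseteq A_j$ with $|G|\le k$ and $u_i(A_i)\ge u_i(A_j\setminus G)$.

We use the version of ECE considered by \citet{CelineSu26}.
It starts with empty bundles and performs $m$ \emph{rounds}, each consisting of two steps:
\begin{enumerate}
\item Add some unallocated good to the bundle of some unenvied agent.
\item As long as there is an envy cycle, select one and give each agent on it the bundle of her successor.
\end{enumerate}
An \emph{execution} is any way of making these choices.
It is \emph{cycle-free} if the second step never finds a cycle.
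Eliminating a cycle of length $\ell$ counts as $\ell$ \emph{handovers}.
No agent's utility ever decreases during an execution, and the partial allocation is EF1 after each round \citep{LiptonMaMo04}.

Every execution has at most $(n-1)m$ handovers.
Indeed, adding a good creates at most $n-1$ edges in the envy graph.
Eliminating a cycle strictly reduces the outdegree of each agent on it and leaves the other outdegrees unchanged.

Both ECE and EF$k$ depend only on how each agent ranks the bundles.
This lets us obtain submodularity through a standard rescaling, which is the concave counterpart of one used by \citet{ChambersEc09}.

\begin{lemma}
\label{lem:submodular}
Let $v:2^M\to\mathbb{R}$ satisfy $v(\emptyset)=0$ and $v(S)<v(T)$ whenever $S\subsetneq T$.
Then there is a monotone submodular function $u$ with $u(\emptyset)=0$ and $u(M)=1$ that ranks all bundles in the same way as $v$.
\end{lemma}

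\begin{proof}
After scaling $v$, we may assume that $v(T)\ge v(S)+1$ whenever $S\subsetneq T$.
Let $u(S)=1-2^{-v(S)}$.
For $S\subsetneq T$ and $g\notin T$,
\[
u(S\cup\{g\})-u(S)\ge 2^{-v(S)-1}\ge 2^{-v(T)}\ge u(T\cup\{g\})-u(T).
\]
Dividing $u$ by $u(M)$ completes the proof.
\end{proof}

\section{Two agents}
\label{sec:two}

We begin by showing that two agents never have to exchange their bundles.

\begin{theorem}
\label{thm:two}
Every instance with two agents and monotone utilities admits a cycle-free execution of ECE.
\end{theorem}

The theorem would be false if the order of the goods were fixed in advance.

\begin{example}
\label{ex:order}
Let $M=\{g_1,g_2,g_3,g_4\}$.
Agent $i\in\{1,2\}$ values a bundle $S$ at $|S|$, with a bonus of $1/2$ if $S=\{g_i\}$, or if $|S|=2$ and $g_{3-i}\in S$.
Since larger bundles are always preferred, each good is added to a smallest bundle.
Suppose that the goods are allocated in the order $g_1,g_2,g_3,g_4$.
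To avoid a cycle in round~$2$, each agent~$i$ must receive $g_i$.
But then the agents envy each other in round~$4$.
\end{example}

To prove Theorem~\ref{thm:two}, we use the octahedral form of Ky Fan's lemma (see, e.g., \citealp{Chen11}).
Let $\cP$ be the set of all pairs $(X,Y)$ of disjoint subsets of $M$ other than $(\emptyset,\emptyset)$.
We order $\cP$ by letting $(X,Y)\preceq(X',Y')$ if $X\subseteq X'$ and $Y\subseteq Y'$.

\begin{lemma}[\citealp{Fan52}]
\label{lem:fan}
Let $\lambda:\cP\to\mathbb{Z}\setminus\{0\}$ be such that $\lambda(Y,X)=-\lambda(X,Y)$ for all $(X,Y)\in\cP$, and no two comparable elements have labels summing to zero.
Then $\cP$ contains a chain of $m$ elements whose set of labels is $\{j_1,-j_2,\dots,(-1)^{m-1}j_m\}$ for some $0<j_1<\dots<j_m$.
\end{lemma}

The requirement that each recipient be unenvied involves two consecutive partial allocations, so it is not directly a condition on labels.
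We replace it by a condition on individual partial allocations, namely that the two agents take turns being free of envy.

\begin{lemma}
\label{lem:alternate}
For two agents with arbitrary, not necessarily monotone, utilities, there are partial allocations $(\emptyset,\emptyset)=\cA^0,\cA^1,\dots,\cA^m$ with the following properties:
\begin{enumerate}[label=(\alph*)]
\item For each $t\ge1$, $\cA^t$ is obtained from $\cA^{t-1}$ by adding one good to one bundle.
\item Agent~$1$ has no envy in $\cA^t$ when $t$ is odd, and agent~$2$ has no envy in $\cA^t$ when $t$ is even.
\end{enumerate}
\end{lemma}

\begin{proof}
For each agent $i$, fix a strict linear order $>_i$ on $2^M$ such that $u_i(X)>u_i(Y)$ implies $X>_iY$.
Given $(X,Y)\in\cP$, let $t=|X|+|Y|$, and let $i=1$ if $t$ is odd and $i=2$ otherwise.
Define
\[
\lambda(X,Y)=
\begin{cases}
t & \text{if } X>_iY,\\
-t & \text{if } Y>_iX.
\end{cases}
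\]
This is well-defined because $X\ne Y$, and it satisfies $\lambda(Y,X)=-\lambda(X,Y)$.
Distinct comparable elements contain different numbers of goods, so their labels cannot sum to zero.
Hence Lemma~\ref{lem:fan} applies.

All labels have absolute value at most $m$, so the chain given by the lemma has $j_t=t$ for every $t$.
Let $\cA^t=(X_t,Y_t)$ be its element with $t$ goods.
Then (a) holds, and $\lambda(X_t,Y_t)=(-1)^{t-1}t$.
For odd $t$, this gives $u_1(X_t)\ge u_1(Y_t)$.
For even $t\ge2$, it gives $u_2(Y_t)\ge u_2(X_t)$.
Since there is no envy in $\cA^0$, (b) holds as well.
\end{proof}

Lemma~\ref{lem:alternate} says nothing about who receives each good.
Under monotonicity, it turns out that this does not matter.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Take the sequence from Lemma~\ref{lem:alternate}.
In each $\cA^t$, some agent has no envy, so there is no envy cycle.
It remains to check that the recipient in each round $t\ge 1$ is unenvied in $\cA^{t-1}$.

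By (b), we can name the agents $i$ and $j$ so that $i$ has no envy in $\cA^{t-1}$ and $j$ has no envy in $\cA^t$.
If the recipient is $j$, we are done.
If the recipient is $i$, then
\[
u_j(A^{t-1}_j)=u_j(A^t_j)\ge u_j(A^t_i)\ge u_j(A^{t-1}_i),
\]
so $i$ is unenvied in $\cA^{t-1}$.
\end{proof}

\section{Many agents}
\label{sec:many}

We next show that Theorem~\ref{thm:two} does not extend to an arbitrary number of agents.
Both constructions in this section rest on the same imbalance.
We let the agents' tastes reverse as their bundles grow, so that keeping the bundles with their owners imposes new conditions on quadratically many \emph{pairs} of agents.
On the other hand, enlarging every bundle by one good gives the algorithm only $n$ goods with which to meet these conditions.

\subsection{Lower bound for ECE heuristics}
\label{subsec:ece}

\begin{theorem}
\label{thm:cycles}
Fix $n\ge19$.
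For every sufficiently large $m$, there is an instance with $n$ agents, $m$ goods, and monotone submodular utilities on which every execution of ECE has at least $m/1000$ handovers.
In particular, every execution eliminates $\Theta(m)$ cycles.
\end{theorem}

For the construction, we need $n$ rankings of the goods such that no two of them agree on a large set.

\begin{lemma}
\label{lem:rankings}
Let $d=\lceil\log_2n\rceil$ and $q=\lceil m^{1/d}\rceil$.
There are bijections $r_1,\dots,r_n:M\to\{1,\dots,m\}$ such that for all $i\ne j$, every sequence of goods along which both $r_i$ and $r_j$ are strictly increasing has length at most $q^{d-1}$.
\end{lemma}

\begin{proof}
Identify $M$ with a subset of $\{1,\dots,q\}^d$, and choose distinct vectors $z^1,\dots,z^n\in\{-1,1\}^d$.
Let $r_i$ rank the goods $x=(x_1,\dots,x_d)$ according to the lexicographic order of $(z^i_1x_1,\dots,z^i_dx_d)$.
For $i\ne j$, take a coordinate $c$ with $z^i_c\ne z^j_c$.
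Two goods that differ only in coordinate $c$ are ranked in opposite ways by $r_i$ and $r_j$.
Deleting coordinate $c$ is therefore injective on any sequence along which both rankings increase.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycles}]
Throughout the proof, $n$ is fixed and $m\to\infty$.
Split the agents into three groups whose sizes differ by at most one.
The number of unordered pairs of agents from different groups is $\lfloor n^2/3\rfloor\ge(n^2-1)/3$.
For each agent $i$ and integer $s$, define a sign $\sigma_i(s)$ as follows:
\begin{center}
\begin{tabular}{c|cccc}
$s\bmod 4$ & $0$ & $1$ & $2$ & $3$\\ \hline
$i$ in group 1 & $+1$ & $+1$ & $-1$ & $-1$\\
$i$ in group 2 & $+1$ & $-1$ & $+1$ & $-1$\\
$i$ in group 3 & $+1$ & $-1$ & $-1$ & $+1$
\end{tabular}
\end{center}
If $i$ and $j$ belong to different groups, then $(\sigma_i(s),\sigma_j(s))$ takes all four possible values as $s$ ranges over any four consecutive integers.

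Take the rankings from Lemma~\ref{lem:rankings}.
Let $f_i(S)=\max_{g\in S}r_i(g)$, with $f_i(\emptyset)=0$, and let
\[
v_i(S)=|S|+\sigma_i(|S|)\cdot\frac{f_i(S)}{3m}.
\]
The second term has absolute value at most $1/3$, so every agent strictly prefers a larger bundle to a smaller one.
By Lemma~\ref{lem:submodular}, it suffices to prove the bound for the utilities $v_1,\dots,v_n$.

Consider any execution, and let $H$ be its number of handovers.
Only the owner of a smallest bundle can be unenvied.
Hence, for each $s\in\{1,\dots,L\}$, where $L=\lfloor m/n\rfloor$, all bundles have size $s$ at the end of round $sn$.
Denote the partial allocation at that point by $(B^s_1,\dots,B^s_n)$.
For $s<L$, we refer to rounds $sn+1,\dots,(s+1)n$ as \emph{phase $s$}; every bundle gains exactly one good in each phase.

For distinct agents $i$ and $j$, let $c_s(i,j)\in\{-1,+1\}$ be the sign of $f_i(B^s_j)-f_i(B^s_i)$.
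This difference is nonzero because the two bundles are nonempty and disjoint.
By the definition of $v_i$,
\begin{equation}
\label{eq:envy}
\text{$i$ envies $j$ at the end of round $sn$}\iff c_s(i,j)=\sigma_i(s).
\end{equation}
Call a triple $(i,j,s)$ with $1\le s<L$ a \emph{flip} if $c_s(i,j)\ne c_{s+1}(i,j)$, and let $F$ be the number of flips.
We bound $F$ from both sides.

For the lower bound, let $i$ and $j$ be in different groups.
If the pair $(c_s(i,j),c_s(j,i))$ were constant over four consecutive values of $s$, it would equal $(\sigma_i(s),\sigma_j(s))$ for one of them.
By \eqref{eq:envy}, the two agents would then envy each other at the end of a round, which is impossible.
Applying this to the ranges $\{1,\dots,4\}$, $\{4,\dots,7\}$, and so on, we obtain
\begin{equation}
\label{eq:flips_lower}
F\ge\frac{n^2-1}{3}\left\lfloor\frac{L-1}{3}\right\rfloor=\frac{n^2-1}{9n}\cdot m-O(1).
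\end{equation}

For the upper bound, call a flip $(i,j,s)$ a \emph{rise} if $c_{s+1}(i,j)=+1$, and let $R$ be the number of rises.
For each ordered pair $(i,j)$, rises alternate with the other flips, so $F\le 2R+n^2$.
There are at most $2nH$ rises $(i,j,s)$ for which $i$ or $j$ lies on a cycle eliminated in phase~$s$.

Consider any other rise $(i,j,s)$.
Then $B^s_i\subseteq B^{s+1}_i$ and $B^{s+1}_j=B^s_j\cup\{g\}$ for some good $g$, and
\[
f_i(B^{s+1}_j)>f_i(B^{s+1}_i)\ge f_i(B^s_i)>f_i(B^s_j).
\]
Say that a good is an \emph{$i$-record} if its rank under $r_i$ exceeds that of every good already in the bundle to which it is added.
The last display shows that $g$ is an $i$-record.
Moreover, $g$ determines both the phase $s$ and the recipient $j$.
Writing $x_g$ for the number of agents $i$ such that $g$ is an $i$-record, we therefore have
\[
R\le 2nH+\sum_{g\in M}x_g.
\]

Now fix two agents $i\ne i'$.
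Within each of the $n$ final bundles, both $r_i$ and $r_{i'}$ increase along the goods that are simultaneously $i$-records and $i'$-records, taken in the order in which they were added.
By Lemma~\ref{lem:rankings}, there are at most $nq^{d-1}$ such goods in total.
Since $x\le1+\binom{x}{2}$ for every integer $x\ge0$,
\[
\sum_{g\in M}x_g\le m+\sum_{g\in M}\binom{x_g}{2}\le m+\binom{n}{2}nq^{d-1}=m+o(m).
\]
It follows that $F\le 2m+4nH+o(m)$.
Together with \eqref{eq:flips_lower}, this gives
\[
H\ge\left(\frac{n^2-1}{36n^2}-\frac{1}{2n}\right)m-o(m).
\]
The coefficient of $m$ is increasing in $n$ and equals $1/722$ for $n=19$.
Hence $H\ge m/1000$ when $m$ is sufficiently large.
Finally, the number of eliminated cycles lies between $H/n$ and $H$, and $H\le(n-1)m$ as noted in Section~\ref{sec:prelim}.
\end{proof}

\subsection{Lower bound for arbitrary algorithms}
\label{subsec:general}

In the instance above, any partial allocation whose bundle sizes differ by at most one is EF1.
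One might therefore suspect that the difficulty comes from insisting on unenvied recipients, and that some other algorithm could always stay fair without taking goods back.
We show that this is not the case.

An \emph{allocation process} is a sequence of partial allocations $\cA^0,\dots,\cA^m$ such that $\cA^0$ is empty and $\cA^t$ allocates the goods allocated in $\cA^{t-1}$ together with one new good.
A \emph{transfer} is a pair $(g,t)$ such that $g$ belongs to one agent in $\cA^{t-1}$ and to a different agent in $\cA^t$.
The process \emph{maintains EF$k$} if every $\cA^t$ is EF$k$.
For example, every execution of ECE gives a process that maintains EF1, and a cycle-free execution gives one with no transfers.
We make no attempt to optimize the constants in the following theorem.

\begin{theorem}
\label{thm:process}
Let $n$ and $k$ be integers with $n\ge 2$ and $1\le k\le n/(10^5\ln n)$.
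There is an instance with $n$ agents, $m\le n^7$ goods, and monotone submodular utilities on which every allocation process that maintains EF$k$ has more than
\[
\frac{n}{10^5\,k\ln n}\cdot m
\]
transfers.
In particular, no process without transfers maintains EF$k$ on this instance.
\end{theorem}

We construct the instance at random.
Let
\[
\rho=\frac{n}{10^5\,k\ln n},\qquad a=4k,\qquad P=28a,\qquad B=n^5,\qquad m=2BPn=224kn^6.
\]
The assumption on $k$ implies that $\rho\ge1$, $n>10^4$, and $224k\le n$, so $m\le n^7$.
Let $\psi$ be the function with period $P$ that interpolates linearly between the following values:
\begin{center}
\begin{tabular}{c|cccccc}
$x$ & $0$ & $4a$ & $10a$ & $18a$ & $24a$ & $28a$\\ \hline
$\psi(x)$ & $0$ & $1$ & $1$ & $-1$ & $-1$ & $0$
\end{tabular}
\end{center}
Its slope is at most $1/(4a)$ in absolute value.
For $i\in N$, $b\in\{0,\dots,2B\}$, and $g\in M$, choose $\xi_{i,b,g}\in\{-1,1\}$ uniformly and independently.
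Define
\[
h_{i,b}(S)=\max\Bigg\{-a,\ \min\Bigg\{a,\ \frac{1}{n^2}\sum_{g\in S}\xi_{i,b,g}\Bigg\}\Bigg\}
\]
and
\[
v_i(S)=|S|+\psi(|S|)\cdot h_{i,\lfloor|S|/P\rfloor}(S).
\]
Thus, as a bundle grows, its size passes through consecutive blocks of length $P$.
In each block, each agent has a fresh random score, which she first likes and then dislikes.
We start with some properties that hold for every choice of the signs.

\begin{lemma}
\label{lem:basic}
For all $i\in N$, $S\subseteq M$, and $g\notin S$, we have $1/2\le v_i(S\cup\{g\})-v_i(S)\le3/2$.
Moreover, if a partial allocation $\cA$ of $t$ goods is EF$k$, then
\begin{equation}
\label{eq:efk}
v_i(A_j)\le v_i(A_i)+a/2\qquad\text{for all } i,j\in N,
\end{equation}
and the size of every bundle differs from $t/n$ by at most $3a$.
\end{lemma}

\begin{proof}
Let $b=\lfloor|S|/P\rfloor$.
We may use the same index $b$ in the formula for $v_i(S\cup\{g\})$, because the index changes only when $\psi(|S|+1)=0$.
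Adding $g$ changes $\psi$ by at most $1/(4a)$ and $h_{i,b}$ by at most $1/n^2$.
Since $|\psi|\le1$ and $|h_{i,b}|\le a$, their product changes by at most $1/4+1/n^2\le1/2$.
This proves the first claim.

Deleting at most $k$ goods therefore lowers the value of a bundle by at most $3k/2\le a/2$, which gives \eqref{eq:efk}.
As $v_i(S)$ differs from $|S|$ by at most $a$, it follows that any two bundle sizes differ by at most $5a/2$.
The average size is $t/n$, so the last claim follows.
\end{proof}

The next lemma shows that any given process with few transfers is very unlikely to be fair.

\begin{lemma}
\label{lem:unlikely}
Fix an allocation process with at most $\rho m$ transfers.
The probability that it maintains EF$k$ with respect to $v_1,\dots,v_n$ is at most $\exp(-Bn^2/10)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}, we may assume that for every $t$, all bundle sizes in $\cA^t$ are within $3a$ of $t/n$, as otherwise the probability is zero.
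For $b\in\{B,\dots,2B-1\}$, let
\[
t_b=n(bP+7a)\qquad\text{and}\qquad t'_b=n(bP+21a).
\]
The intervals $(t_b,t'_b]$ are disjoint and contained in $[0,m]$.
Call $b$ \emph{quiet} if there are at most $2\rho m/B$ transfers $(g,t)$ with $t\in(t_b,t'_b]$.
At least $B/2$ indices are quiet, and which ones they are does not depend on the signs.

Fix a quiet $b$, and write $\cA^{t_b}=(X_1,\dots,X_n)$ and $\cA^{t'_b}=(Y_1,\dots,Y_n)$.
Each $|X_j|$ lies in $[bP+4a,\,bP+10a]$ and each $|Y_j|$ lies in $[bP+18a,\,bP+24a]$.
Hence, for all $i$ and $j$,
\begin{equation}
\label{eq:plateaus}
v_i(X_j)=|X_j|+h_{i,b}(X_j)\qquad\text{and}\qquad v_i(Y_j)=|Y_j|-h_{i,b}(Y_j).
\end{equation}
Between the two times, $14an=56kn\le n^2/2$ new goods are allocated, and the number of transfers is at most $2\rho m/B=448\rho kn\le n^2/2$.
Thus $X_j$ and $Y_j$ differ in at most $n^2$ goods, and
\begin{equation}
\label{eq:drift}
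|h_{i,b}(X_j)-h_{i,b}(Y_j)|\le1.
\end{equation}

Sort the agents in nondecreasing order of $w_j=|X_j|+|Y_j|$, breaking ties by index, and suppose that $i$ precedes $j$.
If the process maintains EF$k$, then applying \eqref{eq:efk} at both times and using \eqref{eq:plateaus} and \eqref{eq:drift} gives
\begin{equation}
\label{eq:interval}
|Y_j|-|Y_i|-\frac a2-2\ \le\ h_{i,b}(X_j)-h_{i,b}(X_i)\ \le\ |X_i|-|X_j|+\frac a2.
\end{equation}
The right-hand side minus the left-hand side equals $a+2-(w_j-w_i)$, which is less than $2a$ because $a\ge4$.
So, once $h_{i,b}(X_i)$ is known, \eqref{eq:interval} rules out at least one of the two values $a$ and $-a$ for $h_{i,b}(X_j)$.

Each of these two values has probability at least $1/3$.
To see this, recall that a sum of $s$ independent uniform signs takes any given value with probability at most $1/\sqrt{s}$.
By parity, it has at most $an^2$ possible values in the open interval $(-an^2,an^2)$.
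Since $|X_j|\ge BP=28an^5$, we get
\[
\Pr\big[|h_{i,b}(X_j)|<a\big]\le\frac{an^2}{\sqrt{28an^5}}=\sqrt{\frac{a}{28n}}\le\frac13,
\]
and the claim follows by symmetry.

Now fix $i$ and condition on the signs $\xi_{i,b,g}$ with $g\in X_i$.
As the bundles are disjoint, the events \eqref{eq:interval} for the agents $j$ that come after $i$ are conditionally independent, and each has conditional probability at most $2/3$.
Events belonging to different pairs $(i,b)$ involve disjoint sets of signs.
Every quiet index contributes $\binom n2$ events, so the probability that all of them occur is at most
\[
\left(\frac23\right)^{Bn(n-1)/4}\le\exp\left(-\frac{Bn^2}{10}\right),
\]
where we use $\ln(3/2)>0.405$ and $n>10^4$.
\end{proof}

We can now finish with a union bound over entire processes.

\begin{proof}[Proof of Theorem~\ref{thm:process}]
A process is determined by the new good and its first owner in each round, together with the list of its transfers and the new owner in each transfer.
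Since $\rho\ge1$ and $m\le n^7$, the number of processes with at most $\rho m$ transfers is at most
\[
(mn)^m(m^2n+1)^{\rho m}\le\big(n^{16}\big)^{2\rho m}=\exp\left(\frac{32\cdot224}{10^5}\,Bn^2\right)<\exp\left(\frac{Bn^2}{10}\right).
\]
By Lemma~\ref{lem:unlikely}, there is a choice of signs for which none of these processes maintains EF$k$.
By Lemma~\ref{lem:basic}, each $v_i$ is strictly increasing, and $v_i(\emptyset)=0$.
Lemma~\ref{lem:submodular} then provides monotone submodular utilities with the same EF$k$ partial allocations.
\end{proof}

\section{Additive utilities}
\label{sec:additive}

For additive utilities, \citet[Lemma~3.4]{CelineSu26} obtained cycle-free executions from round-robin, whose output need not be efficient.
They also gave an EF1 allocation that maximizes the sum of utilities but cannot be returned by ECE.
In this section, we identify exactly which efficient allocations are within reach of the algorithm.

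An allocation is \emph{Pareto optimal} if no other allocation makes some agent better off and no agent worse off.
Following \citet{ConitzerFrSh19}, we call an allocation $\cA$ \emph{strongly EF1} if every nonempty bundle $A_j$ contains a good $g_j$ such that $u_i(A_i)\ge u_i(A_j\setminus\{g_j\})$ for all $i\in N$.
The difference from EF1 is that $g_j$ may not depend on $i$.

\begin{theorem}
\label{thm:additive}
Suppose that the utilities are additive, and let $\cA$ be a Pareto optimal allocation.
The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $\cA$ is returned by some execution of ECE.
\item $\cA$ is strongly EF1.
\item $\cA$ is returned by some cycle-free execution of ECE.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly, (c) implies (a).
The implication from (a) to (b) was observed by \citet{CelineSu26}: if $g_j$ is the last good added to $A_j$, then nobody envied $A_j\setminus\{g_j\}$ at that time, and utilities have not decreased since.

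Assume (b), and fix the corresponding goods $g_j$.
We give each agent $j$ the goods of $A_j$ one at a time, leaving $g_j$ for last, and show that the agents' turns can be interleaved suitably.

First, no partial allocation $(B_1,\dots,B_n)$ with $B_i\subseteq A_i$ for all $i$ contains an envy cycle.
Otherwise, for each agent $i$ on the cycle with successor $i'$, replace $A_i$ by $(A_i\setminus B_i)\cup B_{i'}$.
By additivity, every agent on the cycle strictly gains, while the other agents are unaffected.
This contradicts Pareto optimality.

Now consider a point at which some goods remain, and call agent $i$ \emph{finished} if her current bundle $B_i$ equals $A_i$.
Since the envy graph is acyclic, there is an unfinished agent $j$ whom no unfinished agent envies.
No finished agent $i$ envies her either, because
\[
u_i(B_j)\le u_i(A_j\setminus\{g_j\})\le u_i(A_i)=u_i(B_i).
\]
Thus $j$ may receive her next good.
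Repeating this step yields a cycle-free execution that returns $\cA$.
\end{proof}

A \emph{maximum Nash welfare} allocation maximizes the number of agents with positive utility and, subject to this, the product of the positive utilities.
Such an allocation is Pareto optimal \citep{CaragiannisKuMo19}.

\begin{corollary}
\label{cor:mnw}
For additive utilities, every maximum Nash welfare allocation is returned by some cycle-free execution of ECE.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:additive}, it suffices that such an allocation $\cA$ is strongly EF1.
This is due to \citet{ConitzerFrSh19}; we recall the argument.
Let $g_j$ be a good that agent $j$ values most in her nonempty bundle $A_j$, let $S=A_j\setminus\{g_j\}$, and let $i\ne j$.
If $u_j(S)=0$, then $u_i(S)=0$ by Pareto optimality.
Otherwise, $u_j(A_j\setminus\{g\})\ge u_j(S)>0$ for each $g\in S$.
Moving $g$ to agent $i$ improves neither the number of agents with positive utility nor, when that number is unchanged, the product.
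Hence
\[
u_i(\{g\})\le u_i(A_i)\cdot\frac{u_j(\{g\})}{u_j(A_j\setminus\{g\})}\le u_i(A_i)\cdot\frac{u_j(\{g\})}{u_j(S)}.
\]
Summing over $g\in S$ gives $u_i(S)\le u_i(A_i)$.
\end{proof}

No guarantee of Pareto optimality is possible for submodular utilities, where it can be incompatible with EF1 \citep{MackenzieSu26}.

\section{Conclusion}
\label{sec:conclusion}

We have examined whether a well-chosen heuristic can make the cycle elimination step of ECE unnecessary.
It can for two agents with any monotone utilities, and for any number of additive agents even when the outcome must maximize Nash welfare.
For submodular utilities and at least $19$ agents, no heuristic avoids a linear number of cycles in the worst case.
With sufficiently many agents, taking goods back is necessary for every algorithm that maintains EF1.

Our results leave open the case of $3\le n\le18$ agents, of which $n=3$ seems the most interesting.
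For two agents, we do not know whether a cycle-free execution can be found with polynomially many value queries.
It would also be worthwhile to settle the classes between additive and submodular utilities, such as gross substitutes.

\end{document}
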